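# Worst-Case Noise Margins of Linear Systems with Scalar Brownian Noise: Dimension Exponent 1/4 without Switching, 1/2 after One Switch

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how much a linear predicate must be tightened against Brownian noise when we know only how well the nominal linear system tolerates perturbations of its state. That tolerance is measured by the peak $H$ of the impulse response from the noise to the predicate, which is what the best autobisimulation function certifies. We first show that for a time-invariant system with $n$ states and $m\le n$ noise channels, the expected largest deviation on $[0,T]$ is at most $9(mn)^{1/4}\sqrt{\log_2(4n/m)}\,H\sqrt T$, whatever the system matrices. This is optimal up to a constant and the logarithmic factor. We then show that one scheduled switch raises the worst case to order $\sqrt n\,H\sqrt T$, even for scalar noise, and that further scheduled switches do not raise this order. We turn both bounds into stochastic bisimulation functions, in the supermartingale sense, and into margins for conjunctions of "always" formulas in *metric temporal logic* (MTL). The lower bounds come from two oscillator banks with exponentially spread frequencies.

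## I. Introduction

An *autobisimulation function* bounds the effect of a state perturbation on a deterministic system. A *stochastic bisimulation function* bounds the effect of noise. Xu and Zhang [1] use both to synthesize inputs for switched stochastic linear systems with MTL specifications, and they observe that one quadratic form serves both purposes. Their margin therefore treats the noise on $[0,T]$ like an additional initial perturbation of size proportional to $\sqrt T$.

In this paper, we ask whether this exchange is a property of the system or only of the quadratic form. Suppose that a unit perturbation along the noise directions never moves a predicate $a^Tx$ by more than $H$. How far can the noise move it? Write the expected largest deviation on $[0,T]$ as $\kappa H\sqrt T$. For $n$ states, $m\le n$ Brownian channels and a deterministic switching schedule, we prove the following bounds on the worst-case value of $\kappa$.

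| Number of switches | Lower bound | Upper bound |
|---|---|---|
| none | $(mn)^{1/4}/7$ | $9(mn)^{1/4}\sqrt{\log_2(4n/m)}$ |
| one or more ($n\ge2$) | $\sqrt n/7$ | $8\sqrt n$ |

Counting the Gaussian degrees of freedom in the state suggests $\sqrt n$ in both rows. Our main result is that, for a fixed number of channels, time invariance halves the exponent. A single switch restores it, even when each of the two modes alone has $\kappa\le2$.

The upper bounds need no stability assumption and no bound on the matrices. For one mode and scalar noise they yield a nonquadratic stochastic bisimulation function with growth rate $O(\sqrt n\log(2n))H^2$, whereas constant quadratic forms can require a rate of order $n^2H^2$. We prove the lower bounds in two scenarios. We do not close the logarithmic gap in the first row.

## II. Related Works

Supermartingale bounds on the distance between a stochastic system and its nominal system appear in [1], [2]. Liu, Jafarpour and Chen [3] obtain tubes for the whole state of a nonlinear system. Their radius is of order $\sqrt{T(n+\log(1/\epsilon))}$ when the drift is nonexpansive in the Euclidean norm. Passing from a deterministic peak to a quadratic certificate can itself cost a factor of order $n$. An example is in [4], and Li and Zhou [5] found the sharp factor for the peak of the matrix exponential.

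Without a dimension bound, a continuous kernel can have a discontinuous Brownian convolution [6]. See [7] for recent counterexamples and an overview of maximal inequalities for semigroups. For one mode whose impulse response has derivative at most $RH/T$, Dudley's entropy bound [8] gives $\kappa=O(\sqrt{\log(2+R)})$. That estimate is better than ours for moderately fast systems. Our question concerns bounds that are uniform over all time scales. The bound $O(\sqrt n)$ follows from routine chaining, and we know of no earlier uniform bound with a smaller exponent.

Our proof borrows from the theory of Sidon sets. Convolving random measures goes back to Rider [9]. Isolating a linear term at logarithmic cost is due to Méla [10], and Pisier [11] combined this with Mehler's formula. Proposition 3 is a Gaussian counterpart of Sanders's bound [12, Proposition 3.2] on dissociated sets of large Fourier coefficients. Hankel singular values were used to estimate impulse responses by Boyd and Doyle [13]. Scenario I adapts the Boolean address function, which is nearly extremal in Sanyal's theorem on Fourier sparsity and dimension [14].

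## III. Preliminaries

### A. Switched Stochastic Control Systems

**Definition 1 (System).** A *schedule* is a deterministic, right-continuous, piecewise constant mode signal $q(t)$ on $[0,T]$. We denote its number of switches by $N$. The system is
$$dx=(A_{q(t)}x+B_{q(t)}u)\,dt+\Sigma_{q(t)}\,dw,\tag{1}$$
where $x\in\mathbb R^n$ is continuous across switches, $u$ is a bounded measurable deterministic input, and $w$ is a standard Brownian motion in $\mathbb R^m$ with filtration $(\mathcal F_t)$. The *nominal system* has the same input and no noise, and its state is $x^*$.

The law of $x$ depends on the noise only through $\Sigma_q\Sigma_q^T$, so we assume $m\le n$. The difference $z=x-x^*$ satisfies
$$dz=A_{q(t)}z\,dt+\Sigma_{q(t)}\,dw.\tag{2}$$
Let $\Phi(t,s)$ be the transition matrix of its drift. Vector norms are Euclidean.

**Definition 2 (Peak and Noise Factor).** For a direction $a\in\mathbb R^n$, let
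$$h(t,s)=a^T\Phi(t,s)\Sigma_{q(s)},\qquad y(t)=\int_0^th(t,s)\,dw(s).$$
The *peak* and, when the peak is positive, the *noise factor* are
$$H=\sup_{0\le s\le t\le T}\|h(t,s)\|,\qquad \kappa=\frac{\mathbb E\max_{0\le t\le T}y(t)}{H\sqrt T}.$$

Rescaling $a$ or time does not change $\kappa$. For $N=0$ we write $h(t,s)=h(t-s)$, with $h(r)=a^Te^{Ar}\Sigma$.

### B. Metric Temporal Logic (MTL)

The formula $\Box_{\mathcal I}p$ holds if the predicate $p$ holds at every time in $\mathcal I$. Following [1], we work with conjunctions
$$\varphi=\bigwedge_{l=1}^{L}\Box_{[t_l,T]}\big(a_l^Tx+c_l^Tu\le b_l\big).\tag{3}$$
Given margins $\Delta_l(t)$, the *robust modified formula* $\varphi_\Delta$ has $b_l-\Delta_l(t)$ in place of $b_l$.

### C. Gaussian Estimates

Let $Z$ be the maximum of a continuous centered Gaussian process on a compact set, with all variances at most $\sigma^2$. Gaussian concentration [15, Ch. 5] gives $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{\lambda^2\sigma^2/2}$ for real $\lambda$. Hence, for $\lambda>0$ and either sign,
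$$P\{\pm(Z-\mathbb EZ)\ge\lambda\sigma\}\le e^{-\lambda^2/2}.\tag{4}$$
For $L$ such maxima, possibly dependent, it also gives
$$\mathbb E\max_lZ_l\le\max_l\mathbb EZ_l+\sigma\sqrt{2\ln L}.\tag{5}$$

If a complex variable $Z$ has centered, jointly Gaussian real and imaginary parts, then
$$\mathbb E|Z|\ge\sqrt{2/\pi}\,(\mathbb E|Z|^2)^{1/2}.\tag{6}$$
Indeed, $|Z|^2/\mathbb E|Z|^2$ is distributed as a convex combination of two squared standard normal variables, and the square root is concave.

## IV. Stochastic Control Bisimulation Function

### A. Autobisimulation and Stochastic Bisimulation

We use integrated versions of the definitions in [1], normalized to one predicate. They do not require differentiability or strict positivity.

**Definition 3.** Let $\psi(z,t)$ be continuous, with $\psi(z,t)\ge(a^Tz)^2$ and $\psi(0,t)=0$. It is an **autobisimulation function** if $\psi(\Phi(t,s)z,t)\le\psi(z,s)$ whenever $s\le t$.

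**Definition 4.** Let $\phi(z,t)$ be continuous, with $\phi(z,t)\ge(a^Tz)^2$ and $\phi(0,t)=0$. It is a **stochastic bisimulation function with rate $\alpha$** if $\phi(z(t),t)-\alpha t$ is a supermartingale along (2), from every initial state and time.

**Proposition 1.** *The least autobisimulation function is*
$$\psi^*(z,s)=\max_{s\le t\le T}(a^T\Phi(t,s)z)^2,$$
*and $H^2=\sup_{s,\,\|v\|=1}\psi^*(\Sigma_{q(s)}v,s)$.*

*Proof.* The function $\psi^*$ does not increase along the flow, because the maximum is taken over a shrinking interval. Any autobisimulation function satisfies $\psi(z,s)\ge\psi(\Phi(t,s)z,t)\ge(a^T\Phi(t,s)z)^2$. The formula for $H$ follows from Definition 2. ∎

If $M\succeq aa^T$ and $A_q^TM+MA_q\preceq0$ in every mode, then $z^TMz$ satisfies both definitions, with $\alpha=\max_q\operatorname{tr}(\Sigma_q^TM\Sigma_q)$. This is the unweighted form of the construction in [1]. The weight $e^{\mu t}$ used there also multiplies the Itô trace term, so for $\mu>0$ it does not preserve this rate. We use no estimate from [1].

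The quadratic rate can be much larger than $H^2$, as the following version of the example in [4] shows. Take
$$A=-\operatorname{diag}(R,R^2,\dots,R^n),\quad\Sigma=(1,\dots,1)^T,\quad a=(1,-2,2,-2,\dots)^T,$$
with $R$ large. The partial sums of $a$ are $\pm1$, so summation by parts gives $H=1$. The Lyapunov inequality forces $|M_{ij}|\le2R^{-1/2}\sqrt{M_{ii}M_{jj}}$ for $i\ne j$. With $v=\operatorname{sign}(a)$, as $R\to\infty$,
$$(2n-1)^2=(a^Tv)^2\le v^TMv\le(1+o(1))\,\Sigma^TM\Sigma.$$

### B. Two Estimates for Time-Invariant Dynamics

For a scalar or vector function $f$ of period one, let $\hat f(k)$ be its Fourier coefficients and let $\|f\|_A=\sum_k\|\hat f(k)\|$. For an interval $I$, let $\Lambda_I$ be the symmetric tent function of height one supported on $I$.

**Proposition 2.** *Let $h(r)=a^Te^{Ar}\Sigma$ satisfy $\|h\|\le1$ on $I=[c,c+\ell]$. Define a function of period one by*
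$$f(\theta)=(\Lambda_Ih)(c+2\ell\theta),\qquad0\le\theta<1.$$
*Then $\|f\|_\infty\le1$ and $\|f\|_A\le\sqrt n$.*

*Proof.* The first bound is immediate. On $[0,\ell/2]^2$, the kernel
$$h(c+t+s)=a^Te^{A(c+t)}\cdot e^{As}\Sigma$$
has rank at most $n$ and Hilbert–Schmidt norm at most $\ell/2$. Its singular value decomposition is therefore
$$h(c+t+s)=\sum_j\sigma_ju_j(t)v_j(s),\qquad\sum_j\sigma_j\le\sqrt n\,\ell/2,$$
with continuous $u_j,v_j$ of unit $L^2$ norm. Extend these functions by zero. Integrating along $t+s=r$ gives
$$\frac\ell2(\Lambda_Ih)(c+r)=\sum_j\sigma_j(u_j*v_j)(r).$$
Put $\tilde u_j(k)=(2\ell)^{-1/2}\int u_j(r)e^{-\pi ikr/\ell}dr$, and define $\tilde v_j$ in the same way. Then
$$\hat f(k)=\frac2\ell\sum_j\sigma_j\tilde u_j(k)\tilde v_j(k).$$
By Parseval's identity and Cauchy–Schwarz, $\sum_k|\tilde u_j(k)|\,\|\tilde v_j(k)\|\le1$. Thus $\|f\|_A\le\sqrt n$. ∎

The triangle inequality bounds the expected maximum of a periodic Brownian convolution by $\|f\|_A$. The next proposition shows that boundedness of $f$ lets us take nearly the square root of this bound.

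**Proposition 3.** *Let $f:\mathbb R\to\mathbb R^{1\times m}$ be continuous with period one, $\|f\|_\infty\le1$ and $\|f\|_A\le S$. Let $d\ge1$ be an integer with $2^d\sqrt m\ge S$. Then $X(t)=\int_0^1f(t-s)\,dw(s)$ has a continuous version, and*
$$\big(\mathbb E\max_tX(t)\big)^2\le4d\,S\sqrt m.$$

*Proof.* Write $\gamma_k(t)=e^{2\pi ikt}$ and $r_k=\|\hat f(k)\|$.

*Step 1: a measure near the maximum.* By comparing covariances, $X$ has the law of $\sum_kr_kg_k\gamma_k$. Here $g_0,g_1,\dots$ are independent, $g_0$ is standard real Gaussian, $g_k$ is circular complex Gaussian with $\mathbb E|g_k|^2=1$ for $k\ge1$, and $g_{-k}=\bar g_k$. Since $\sum_k r_k\le S$, the series converges uniformly, almost surely and in mean. The constant term does not affect the expected maximum. It therefore suffices to treat
$$X_g=\sum_{k\in\mathcal K}r_kg_k\gamma_k,\qquad\mathcal K=\{k:0<|k|\le J\},$$
with a bound independent of $J$.

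Fix $\beta>0$. Let $\nu_g$ be the probability measure on $\mathbb R/\mathbb Z$ with density proportional to $e^{\beta X_g}$. Define
$$G_k(g)=\int\gamma_k\,d\nu_g\quad(k\in\mathbb Z),\qquad\mu_k=\mathbb E[g_kG_k]\quad(k\in\mathcal K).$$
Then $|G_k|\le1$, and
$$W_\beta:=\mathbb E\int X_g\,d\nu_g=\sum_{k\in\mathcal K}r_k\mu_k.$$
By dominated convergence, $W_\beta\to\mathbb E\max X_g$ as $\beta\to\infty$. Cauchy–Schwarz gives
$$W_\beta^2\le S\sum_{k\in\mathcal K}r_k|\mu_k|^2.\tag{7}$$

*Step 2: translation invariance.* The substitution $g_l\mapsto\gamma_l(s)g_l$ preserves the law of $g$ and replaces $X_g(t)$ by $X_g(t+s)$. It multiplies $G_k$ by $\gamma_k(-s)$. Hence $\mathbb E[g_lG_k]=\gamma_{l-k}(s)\mathbb E[g_lG_k]$ for all $s$, and this expectation vanishes unless $l=k$.

Let $\Pi_j$ be the projection onto the Hermite polynomials of total degree $j$ in the real coordinates of $g$. The variables $\bar g_l$, $l\in\mathcal K$, form an orthonormal basis of the complex range of $\Pi_1$. Therefore
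$$\Pi_1G_k=\mu_k\bar g_k\quad(k\in\mathcal K),\qquad\Pi_1G_k=0\quad(k\notin\mathcal K).\tag{8}$$

*Step 3: testing against a bounded function.* Let $F$ be real, continuous and of period one, with $\|F\|_A<\infty$. For $k\in\mathcal K$, choose $\zeta_k$ of modulus one with $\hat F(k)=\zeta_k|\hat F(k)|$ and $\zeta_{-k}=\bar\zeta_k$. The map $(Ug)_k=\zeta_kg_k$ is orthogonal, so composition with $U$ commutes with every $\Pi_j$.

Let $g'$ be an independent copy of $g$. For $|\rho|\le1$, put $g^\rho=\rho g+\sqrt{1-\rho^2}\,g'$ and
$$Q(\rho)=\mathbb E\iint F(t-t')\,\nu_{Ug^\rho}(dt)\,\nu_g(dt').$$
Both measures are probabilities, so $|Q(\rho)|\le\|F\|_\infty$.

Expand $F$ in its Fourier series and use Mehler's formula $\mathbb E[G(g^\rho)\mid g]=\sum_j\rho^j\Pi_jG(g)$. This gives $Q(\rho)=\sum_{j\ge0}c_j\rho^j$, where
$$c_j=\sum_{k\in\mathbb Z}\hat F(k)\,\mathbb E\big[\Pi_j(G_k\circ U)\,\overline{\Pi_jG_k}\big].$$
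Cauchy–Schwarz and $|G_k|\le1$ give $\sum_j|c_j|\le\|F\|_A$. By (8),
$$c_1=\sum_{k\in\mathcal K}\hat F(k)\bar\zeta_k|\mu_k|^2=\sum_{k\in\mathcal K}|\hat F(k)|\,|\mu_k|^2.$$

On $[-1/2,1/2]$, the polynomial $\sum_{j\le d}c_j\rho^j$ is bounded by $\|F\|_\infty+2^{-d-1}\|F\|_A$. By Bernstein's inequality, a polynomial of degree at most $d$ bounded by $B$ on this interval has derivative at most $2dB$ in modulus at zero. Consequently,
$$\sum_{k\in\mathcal K}|\hat F(k)|\,|\mu_k|^2\le2d\big(\|F\|_\infty+2^{-d-1}\|F\|_A\big).\tag{9}$$

*Step 4: averaging over the channels.* Apply (9) to $F=f\xi$, and average over a standard Gaussian vector $\xi\in\mathbb R^m$. The numbers $\mu_k$ do not depend on $\xi$. We have $\mathbb E\|F\|_\infty\le\sqrt m$ and $\mathbb E\|F\|_A\le S$, while (6) gives $\mathbb E|\hat F(k)|\ge\sqrt{2/\pi}\,r_k$. Hence
$$\sum_{k\in\mathcal K}r_k|\mu_k|^2\le\sqrt{2\pi}\,d\big(\sqrt m+2^{-d-1}S\big)\le4d\sqrt m.$$
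Insert this into (7), and let $\beta\to\infty$ and then $J\to\infty$. ∎

### C. Noise Factor and Bisimulation Rate for Switched Linear Dynamics

**Theorem 1.** *Consider system (1) with $1\le m\le n$, a deterministic schedule and $H>0$.*

1. *If $N=0$, then $\kappa\le K_0:=9(mn)^{1/4}\sqrt{\log_2(4n/m)}$.*
2. *For every $N$, $\kappa\le K_1:=8\sqrt n$.*
3. *For all $m\le n$, some system with one Hurwitz mode has $\kappa\ge(mn)^{1/4}/7$.*
4. *For all $n\ge2$, some system with $m=1$, two Hurwitz modes and one switch has $\kappa\ge\sqrt n/7$.*

*Proof.* See Appendix for parts 1 and 2, and Section VI for parts 3 and 4. ∎

Below, $K=\min(K_0,K_1)$ if $N=0$, and $K=K_1$ otherwise. Changes of $B_q$ alone do not count as switches here, because they do not affect (2).

**Theorem 2.** *Under the assumptions of Theorem 1, there is a stochastic bisimulation function in the sense of Definition 4, convex in $z$, with*
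$$(a^Tz)^2\le\phi(z,t)\le2\psi^*(z,t),\qquad\alpha=20K^2H^2.$$
*Conversely, every stochastic bisimulation function has $\alpha\ge\kappa^2H^2/4$.*

*Proof.* See Appendix. ∎

Thus every autobisimulation function dominates a stochastic one up to a factor of two. Without switching, the worst-case optimal rate is of order $\sqrt{mn}\,H^2$, up to a factor $\log_2(4n/m)$. With switching it is of order $nH^2$. The function $\phi$ is the value of an optimal stopping problem, and we do not claim that it is smooth or easy to compute. The synthesis below needs only $H$.

## V. Stochastic Controller Synthesis

Let $\mathcal X_0$ be a compact initial set and let $x_0^*$ be the nominal initial state. For each predicate in (3), let $H_l$ be the peak for the direction $a_l$, and put
$$R_l(t)=\max_{x_0\in\mathcal X_0}a_l^T\Phi(t,0)(x_0-x_0^*).$$

**Theorem 3.** *Consider system (1) with a deterministic schedule, a formula (3), and $0<\epsilon<1$. Set*
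$$\Delta_l(t)=R_l(t)+\Big(K+\sqrt{2\ln(L/\epsilon)}\Big)H_l\sqrt T.$$
*If the nominal trajectory satisfies $\varphi_\Delta$, then from every $x_0\in\mathcal X_0$ the stochastic trajectory with the same input satisfies $\varphi$ with probability at least $1-\epsilon$.*

*For $L=1$ and any fixed $\epsilon$, this guarantee fails for large $n$ if $K$ is replaced by $o((mn)^{1/4})$ for $N=0$, or by $o(\sqrt n)$ for $N=1$.*

*Proof.* Let $y_l$ be the process of Definition 2 for $a_l$. By linearity,
$$a_l^T(x(t)-x^*(t))\le R_l(t)+y_l(t).$$
The variance of $y_l(t)$ is at most $H_l^2T$. By Theorem 1 and (4), $\max y_l$ exceeds the second term of $\Delta_l$ with probability at most $\epsilon/L$. A union bound proves the first claim.

For the second, take $\mathcal X_0=\{0\}$, $x_0^*=0$, $u=0$ and $\varphi=\Box_{[0,T]}(a^Tx\le b)$. The nominal trajectory satisfies the formula modified by the constant margin $b$. If $b\le(\kappa-\lambda)H\sqrt T$ with $\lambda>0$, then (4) bounds the probability of satisfying $\varphi$ by $e^{-\lambda^2/2}$. Apply this to the systems in parts 3 and 4 of Theorem 1. ∎

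An input with cost $J$ can now be found from
$$\min_{u(\cdot)}J(u(\cdot))\quad\text{subject to}\quad(x^*,u)\text{ satisfies }\varphi_\Delta.$$
The constraints are linear in $u$, and no matrix inequalities or ellipsoid inclusions at the switching times are required.

## VI. Case Study on Oscillator Banks

In this section, we prove the lower bounds of Theorem 1. Both scenarios divide the noise into $p$ time slots and then try all signs of the slot averages in rapid succession.

The slots are the normalized Fejér kernels
$$f_j(r)=\frac1p\sum_{|k|<p}\Big(1-\frac{|k|}p\Big)e^{2\pi ik(r-j/p)},\qquad j=1,\dots,p.$$
They satisfy $f_j(j'/p)=\delta_{jj'}$ for $1\le j'\le p$, and
$$f_j\ge0,\qquad\sum_{j=1}^pf_j=1,\qquad\int_0^1f_j^2=\frac{2p^2+1}{3p^3}\ge\frac2{3p}.\tag{10}$$

Let $T=1+\eta$ and $\omega_j=4^j/\eta$. For finitely many complex numbers $z_j$, every closed interval of length $\eta$ contains a time $t$ with
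$$\operatorname{Re}\big(z_je^{2\pi i\omega_jt}\big)\ge|z_j|/2\quad\text{for all }j.\tag{11}$$
To see this, note that condition $j$ holds on intervals of length $1/(3\omega_j)$ that repeat with period $1/\omega_j$. Each of these has length $4/(3\omega_{j+1})$, so it contains a whole interval for condition $j+1$. The initial interval contains one for $j=1$, and we choose nested intervals.

### A. Scenario I: One Mode

Relabel $\omega_1,\dots,\omega_{mp}$ as $\omega_{lj}$, with $l\le m$ and $j\le p$. Let channel $l$ have the impulse response
$$h_l(r)=m^{-1/2}\sum_{j=1}^pf_j(r)\cos(2\pi\omega_{lj}r).$$
By (10), $\|h(r)\|\le1$, with equality at zero, so $H=1$. Each $h_l$ is a sum of $p(2p-1)$ sinusoids. Using one rotation block per sinusoid realizes $h$ with $2mp(2p-1)$ states.

For $1\le t\le T$,
$$\mathbb E[y(t)\mid\mathcal F_1]=m^{-1/2}\sum_{l,j}\operatorname{Re}\big(e^{2\pi i\omega_{lj}t}Z_{lj}(t)\big),$$
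where
$$Z_{lj}(t)=\int_0^1f_j(t-s)e^{-2\pi i\omega_{lj}s}\,dw_l(s).$$
By (6) and (10), $\mathbb E|Z_{lj}(1)|\ge2/\sqrt{3\pi p}$. Differentiating in $t$ gives
$$\mathbb E\max_{1\le t\le T}|Z_{lj}(t)-Z_{lj}(1)|\le\eta\|f_1'\|_{L^2[0,1]}.$$
Conditional Jensen's inequality and (11), applied to the numbers $Z_{lj}(1)$, now yield
$$\mathbb E\max y\ge\sqrt{\frac{mp}{3\pi}}-\eta\,p\sqrt m\,\|f_1'\|_{L^2[0,1]}.$$

If $n\ge4m$, take $p=\lfloor\sqrt{n/(4m)}\rfloor$. The realization fits in $n$ states, and $mp\ge\sqrt{mn}/4$. If $2\le n<4m$, take $p=1$ and use only $m'=\min(m,\lfloor n/2\rfloor)$ channels. Then $m'\ge n/4\ge\sqrt{mn}/4$. Pad with unused states and channels.

Since $\sqrt{12\pi}<7$, a small $\eta$ gives $\kappa>(mn)^{1/4}/7$ in both cases. For $n=1$, Brownian motion itself has $\kappa=\sqrt{2/\pi}$. Finally, replacing $A$ by $A-\delta I$ makes it Hurwitz, and by continuity the strict inequality persists for small $\delta>0$. This proves part 3 of Theorem 1.

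### B. Scenario II: One Switch

Scenario I uses about $p^2$ states per channel, because each slot needs its own copy of the frequencies of $f_j$. A switch lets all slots share one copy.

Complete $f_1,\dots,f_p$ to a basis $\mathbf f=(f_1,\dots,f_{2p-1})^T$ of the real trigonometric polynomials of degree less than $p$. This space is closed under differentiation, so $\mathbf f(r)=e^{Dr}\mathbf f(0)$ for a matrix $D$ with spectrum on the imaginary axis. Take $x=(x',x'')\in\mathbb R^{2p-1}\times\mathbb R^p$ and, in both modes,
$$\Sigma=\begin{bmatrix}\mathbf f(0)\\0\end{bmatrix},\qquad a^Tx=\sum_{j=1}^px_j'.$$
On $[0,1)$ the drift matrix is $\operatorname{diag}(D,0)$. On $[1,T]$ the drift rotates each plane $(x_j',x_j'')$, $j\le p$, with angular velocity $2\pi\omega_j$, and is zero on the other coordinates. Then
$$h(t,s)=\begin{cases}1,&s\le t\le1,\\ \sum_{j=1}^pf_j(1-s)\cos(2\pi\omega_j(t-1)),&s\le1\le t,\\ \cos(2\pi\omega_p(t-s)),&1\le s\le t.\end{cases}$$
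By (10), $H=1$. The first mode alone produces a Brownian motion. The second alone has $\kappa\le2$, by Doob's inequality applied to $\int_0^te^{-2\pi i\omega_ps}dw(s)$.

With the switch, put $Z_j=\int_0^1f_j(1-s)\,dw(s)$. For $t\ge1$,
$$\mathbb E[y(t)\mid\mathcal F_1]=\sum_{j=1}^pZ_j\cos(2\pi\omega_j(t-1)).$$
Jensen's inequality, (11), (6) and (10) give
$$\mathbb E\max y\ge\frac12\sum_{j=1}^p\mathbb E|Z_j|\ge\sqrt{\frac p{3\pi}}.$$
For $n\ge2$, take $p=\lfloor(n+1)/3\rfloor\ge n/4$ and pad with unused states. A small $\eta$ gives $\kappa>\sqrt n/7$. Subtracting a small multiple of the identity from both drift matrices proves part 4 of Theorem 1.

## VII. Conclusions

We determined how the worst-case Brownian noise margin of a linear system grows with its dimension when the peak impulse response is fixed. For a fixed number of noise channels, the exponent is $1/4$ without switching and $1/2$ with a deterministic schedule of one or more switches. The switched bound is sharp up to a constant. Whether the factor $\sqrt{\log_2(4n/m)}$ is needed for one mode remains open. It enters our proof only through (9).

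## Appendix

**Proof of Theorem 1, part 1.** Normalize $T=H=1$. Let
$$d=\Big\lfloor\tfrac12\log_2(4n/m)\Big\rfloor,\qquad V=\sqrt d\,(mn)^{1/4}.$$
Then $d\ge1$, $V\ge1$ and $2^d\sqrt m\ge\sqrt n$.

On $(0,1)$ we have the partition of unity
$$1=\Lambda_{[0,1]}+\frac12\sum_{j\ge1}\big(\Lambda_{[0,2^{-j}]}+\Lambda_{[1-2^{-j},1]}\big).\tag{12}$$
For $0<r\le1/2$, this follows by telescoping
$$\tfrac12\Lambda_{[0,2^{-j}]}(r)=\min(1,2^{j+1}r)-\min(1,2^jr),$$
and the other half follows by symmetry. Write (12) as $1=\sum_I\lambda_I\Lambda_I$. The weights of the intervals of each length $2^{-j}$, $j\ge0$, add up to one.

Extend $w$ to a two-sided Brownian motion. For each $I=[c,c+\ell]$ in (12), with $\ell=2^{-j}$, define the stationary process
$$Y_I(t)=\int_{\mathbb R}(\Lambda_Ih)(t-s)\,dw(s).$$
Let $f$ be the function of Proposition 2 and let $X$ be its periodic convolution. Substitute $t=t_0+2\ell\theta$ and $s=t_0-c+2\ell\sigma$. For $0\le\theta\le1/2$, the integrand vanishes unless $|\sigma|\le1/2$, and on that range it equals $f(\theta-\sigma)$. Hence, on any window of length $\ell$, the process $Y_I$ has the law of $\sqrt{2\ell}\,X(\theta)$, $0\le\theta\le1/2$.

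By Propositions 2 and 3, the expected maximum on one window is at most $2\sqrt{2\ell}\,V$. The variance of $Y_I$ is at most $\int\Lambda_I^2=\ell/3$. Covering $[0,1]$ by $2^j$ windows and applying (5), we get
$$\mathbb E\max_{[0,1]}Y_I\le2^{-j/2}\Big(2\sqrt2\,V+\sqrt{(2j\ln2)/3}\Big).\tag{13}$$

Let $\mathcal G$ be generated by $w(s)$, $s\ge0$. By (12), for each $t\in[0,1]$, almost surely,
$$y(t)=\sum_I\lambda_I\,\mathbb E[Y_I(t)\mid\mathcal G]\le\sum_I\lambda_I\,\mathbb E\Big[\max_{[0,1]}Y_I\Bigm|\mathcal G\Big].$$
Both series converge absolutely in $L^1$, by (13), the variance bound and $\max Y_I\ge Y_I(0)$. Take the supremum over rational $t$, and then expectations. We use
$$\sum_{j\ge0}2^{-j/2}=2+\sqrt2,\qquad\sum_{j\ge1}\sqrt j\,2^{-j/2}\le4.47,\tag{14}$$
where the second bound follows from Cauchy–Schwarz. The result is
$$\mathbb E\max y\le9.66\,V+3.04\le12.7\,V\le9(mn)^{1/4}\sqrt{\log_2(4n/m)}.\qquad∎$$

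**Proof of Theorem 1, part 2.** Again let $T=H=1$. For a dyadic interval $I$ with right endpoint $t_I$, let $\mathcal V_I$ be the space of functions
$$s\mapsto c^T\Phi(t_I,s)\Sigma_{q(s)},\qquad s\in I,\quad c\in\mathbb R^n.$$
It has dimension at most $n$. Thus
$$\chi_I=\max\Big\{\int_Iv\,dw:\ v\in\mathcal V_I,\ \|v\|_{L^2(I)}\le1\Big\}$$
is the norm of a standard Gaussian vector of dimension at most $n$. By (5),
$$\mathbb E\max_{|I|=2^{-j}}\chi_I\le\sqrt n+\sqrt{2j\ln2}.$$

If $I\subset[0,t]$, then $h(t,\cdot)|_I$ belongs to $\mathcal V_I$ and has norm at most $\sqrt{|I|}$. For dyadic $t<1$, the binary expansion splits $[0,t]$ into at most one dyadic interval of each length $2^{-j}$, $j\ge1$. By continuity of $y$ and (14),
$$\mathbb E\max y\le\sum_{j\ge1}2^{-j/2}\big(\sqrt n+\sqrt{2j\ln2}\big)\le2.42\sqrt n+5.28\le8\sqrt n.\qquad∎$$

**Proof of Theorem 2.** Normalize $H=1$. We first show that every stopping time $\tau\le T$ satisfies
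$$\mathbb E\,y(\tau)^2\le10K^2\,\mathbb E\tau.\tag{15}$$

Let $T_j=2^{-j}T$ and $G_j=\max_{t\le T_j}y(t)$ for $j\ge0$. Theorem 1, applied on $[0,T_j]$, gives $\mathbb EG_j\le K\sqrt{T_j}$.

The Clark–Ocone formula [16, Sec. 1.3] states that $G=\mathbb EG+\int\mathbb E[D_sG\mid\mathcal F_s]\,dw(s)$ when $G$ and its Malliavin derivative $DG$ are square integrable. Apply it to $\beta^{-1}\ln\sum_te^{\beta y(t)}$, where $t$ runs over a finite grid in $[0,T_j]$. The derivative is a convex combination of the vectors $h(t,s)\mathbf 1_{s\le t}$, so its norm is at most one. Let $\beta\to\infty$ and refine the grid. The variables converge in $L^2$, and so do the integrands. Hence
$$\mathbb E[G_j\mid\mathcal F_t]=\mathbb EG_j+Z_j(t),\qquad Z_j(t)=\int_0^{t\wedge T_j}\theta_j\,dw,\quad\|\theta_j\|\le1.$$

The process $Z_j^4-6Z_j^2\langle Z_j\rangle+3\langle Z_j\rangle^2$ is a martingale. Optional stopping and Cauchy–Schwarz therefore give
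$$\mathbb EZ_j(\tau)^4\le36\,\mathbb E(\tau\wedge T_j)^2.$$

On $E_j=\{T_j/2<\tau\le T_j\}\in\mathcal F_\tau$, we have $y(\tau)\le G_j$. Conditioning on $\mathcal F_\tau$ gives $y(\tau)\le K\sqrt{T_j}+Z_j(\tau)$ there. Thus, on $E_j$,
$$(y(\tau)^+)^2\le2K^2T_j+2Z_j(\tau)^2\le(2K^2+8)T_j+\frac{Z_j(\tau)^4}{8T_j}.$$
The events $E_j$ partition $\{\tau>0\}$, and
$$\sum_jT_j\mathbf 1_{E_j}\le2\tau,\qquad\sum_j\frac{(\tau\wedge T_j)^2}{T_j}\le4\tau.$$
Summing gives $\mathbb E(y(\tau)^+)^2\le(4K^2+34)\mathbb E\tau$. The same bound holds with $-a$ in place of $a$. Since $K\ge8$, this proves (15). The argument also applies to the system restarted from zero at any time $s$.

Now set $\alpha=20K^2$ and
$$\phi(z,s)=\sup_{s\le\tau\le T}\mathbb E\big[(a^Tz(\tau))^2-\alpha(\tau-s)\big],$$
where $z(\cdot)$ solves (2) with $z(s)=z$ and $\tau$ ranges over stopping times. We use the following standard fact [17, Sec. 3.1]. For coefficients that are measurable in time and uniformly Lipschitz with linear growth in the state, and a continuous payoff of polynomial growth, the finite-horizon stopping value is continuous and satisfies Bellman's principle. In particular, $\phi(z(t),t)-\alpha t$ is a supermartingale.

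The function $\phi$ is convex in $z$, as a supremum of convex functions. Taking $\tau=s$ gives $\phi(z,s)\ge(a^Tz)^2$. If $y_s$ is the deviation restarted from zero at time $s$, then
$$(a^Tz(\tau))^2\le2\psi^*(z,s)+2y_s(\tau)^2.$$
By (15), $\phi\le2\psi^*$, and in particular $\phi(0,s)=0$.

Conversely, let $\phi$ be any stochastic bisimulation function with rate $\alpha$, and start (2) at $z(0)=0$. Necessarily $\alpha\ge0$, and $\phi(z(t),t)+\alpha(T-t)$ is a continuous nonnegative supermartingale with initial value $\alpha T$. The maximal inequality gives $P\{\max y\ge\delta\}\le\min(1,\alpha T/\delta^2)$. Integrating over $\delta>0$ yields $\mathbb E\max y\le2\sqrt{\alpha T}$, which is the claimed lower bound on $\alpha$. ∎
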